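# A Pólya Dichotomy for Adaptive Exact Penalty Design in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks whether adaptively tuned exact penalty gains can be independent of the size of a network. The agents hold independent and identically distributed (i.i.d.) strongly convex objectives and convex constraint sets, and the limiting stochastic program is assumed to have a square-integrable multiplier. Set and agreement constraints are both penalized, and each gain integrates its own violation. On every infinite Cayley graph, each agent converges almost surely to the solution. Under a conflict condition (the local slopes differ along a feasible arc on which the mean cost grows at most quadratically), all gains stay finite if and only if the random walk on the graph is transient. The root-mean-square link gain then has order $t^{1/4}$ on the line and $\sqrt{\log t}$ on the plane. For finitely many agent types under Slater's condition, we drop the conflict condition: the gains are bounded in mean square if and only if the graph is transient or the solution is insensitive to small changes in the type frequencies. For these problems we also bound the gains on any finite connected graph by its average effective resistance.**

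***Index Terms*—Adaptive gain, distributed optimization, exact penalty, random walk, scalability.**

## I. Introduction

Distributed optimization is intended for large networks, so the effort required of one agent should not grow with the number of agents. For penalty-based algorithms this effort is measured by the gains, which bound the inputs that an agent must generate.

Exact penalties replace constraints by nonsmooth terms with finite gains. They have been used to enforce agreement in [2]–[4], with sufficient gains that increase with the network size. The dependence of a common link gain on the graph and the data was analyzed in [5]. For set constraints, exactness also requires a constraint qualification [6].

Adaptation removes the need to compute gains in advance. Zhou, Zeng, and Hong [1] let each agent integrate its distance to its own constraint set and use the integral as its gain. Lin, Ren, and Farrell [7] adapted the gains of a sign coupling. These results concern one fixed finite network. They do not say whether the learned gains remain moderate as the network grows.

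Dimension thresholds are known in other settings. Linear consensus networks driven by noise lose coherence in dimensions one and two [8]. Static obstructions in the same dimensions occur for random fields [9], [10] and random matchings [11], [12]. We borrow two ideas from the matching literature: testing against a regularized solution of Poisson's equation [13], and comparing upper and lower moment bounds to obtain an almost sure obstruction [12].

This paper applies the gain law of [1] to both set and agreement constraints, with i.i.d. strongly convex local problems. The contributions are as follows.

1. Given a square-integrable multiplier, every agent of an infinite Cayley graph converges almost surely, at an explicit rate (Theorem 4.1).
2. Under an additional conflict condition, the mean-square gain at time $t$ has the order of the expected time that a random walk spends at its starting point up to time $t$. All gains stay finite exactly on transient graphs. No translation-covariant choice of gains with the same penalty gap, even offline, is smaller by more than a constant factor (Theorem 4.2).
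3. For finitely many types under Slater's condition, we characterize mean-square boundedness without any smoothness assumption. Kinks and constraints can remove the obstruction, and we determine exactly when (Theorem 4.3).
4. For the same class on arbitrary finite connected graphs, we give bounds with constants independent of the graph (Theorem 4.4).

Section II collects the tools, Section III states the problem and the algorithm, Section IV proves the results, and Section V concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $d(y,\Omega)$ the distance to $\Omega$, and $N_\Omega$ the normal cone. We write $\mathrm{Sgn}=\partial|\cdot|$ and $a^+=\max\{a,0\}$, and $j\sim i$ means that $i,j$ are neighbors. The positive constants $C,\varepsilon$ may change between occurrences and never depend on time. The symbol $\asymp$ denotes two-sided bounds up to such constants.

## II. Preliminaries

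The network is either a finite connected undirected graph with $N$ vertices, or the Cayley graph of an infinite group with a finite symmetric generating set and identity $o$. The latter class includes the lattices $\mathbb Z^d$ and the regular trees. The vertices carry i.i.d. random *types* $\theta_i$.

A *node field* $(u_i)$ or *link field* $(J_{ij})_{j\sim i}$ is a family of square-integrable functions of the types. On a Cayley graph, we require that translating the types by a group element translates the field. Let $\mathrm{Av}$ denote the mean over $i$ on a finite graph, and evaluation at $i=o$ on a Cayley graph. The fields form Hilbert spaces with
$$\langle u,v\rangle=\mathrm{Av}\,\mathbb E\,u_i^{\mathrm T}v_i,\qquad \langle J,J'\rangle=\tfrac12\mathrm{Av}\sum_{j\sim i}\mathbb E\,J_{ij}^{\mathrm T}J'_{ij},$$
and norms $\|\cdot\|$.

Put $(\nabla u)_{ij}=u_i-u_j$. A *flow* is a link field with $J_{ij}=-J_{ji}$. For a flow, put $(\nabla^*J)_i=\sum_{j\sim i}J_{ij}$. Then $\langle J,\nabla u\rangle=\langle\nabla^*J,u\rangle$, by translation invariance in the infinite case. The Laplacian is $L=\nabla^*\nabla$.

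Let $P_t=e^{-tL}$ be the kernel of the continuous-time random walk, and define
$$R_t=(L+t^{-1})^{-1}=\int_0^\infty e^{-s/t}P_s\,ds,\qquad G(t)=\mathrm{Av}\,R_t(i,i).$$
The kernel $R_t/t$ is stochastic, and $G$ is increasing. If $e_i=e(\theta_i)$ is centered with $\mathbb E|e_i|^2=\sigma^2$, independence gives
$$\|\nabla R_te\|^2+t^{-1}\|R_te\|^2=\langle e,R_te\rangle=\sigma^2G(t).\tag{1}$$

An infinite Cayley graph is *transient* if $G(\infty)<\infty$, and *recurrent* otherwise. By Pólya's theorem, $\mathbb Z^d$ is transient exactly when $d\ge3$. The next result combines Varopoulos's classification [14] with heat kernel estimates [15].

**Lemma 2.1:** An infinite recurrent Cayley graph has volume growth of degree $d\in\{1,2\}$, and $P_t(o,o)\asymp t^{-d/2}$ for $t\ge1$.

Thus, on any infinite Cayley graph, $G(t)$ has order $\sqrt t$, $\log(1+t)$, or $1$ for $t\ge1$. In each case,
$$G(rt)\le C\sqrt r\,G(t),\qquad r,t\ge1.\tag{2}$$

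**Lemma 2.2:** Let $e_j$ be bounded, centered, nonconstant i.i.d. scalars. There is $\kappa\geq1$, depending only on their law, such that every $Z=\sum_ja_je_j$ with $\sum_j|a_j|<\infty$ satisfies
$$\mathbb EZ^4\le\kappa(\mathbb EZ^2)^2,\qquad \mathbb P(Z\ge0)\ge1/(4\kappa).$$

*Proof:* Expanding $Z^4$ gives the first bound. For $Z\not\equiv0$, the second follows from the Hölder inequalities $(\mathbb EZ^2)^3\le(\mathbb E|Z|)^2\mathbb EZ^4$ and $(\mathbb E|Z|)^2=4(\mathbb EZ^+)^2\le4\,\mathbb EZ^2\,\mathbb P(Z>0)$. ∎

**Lemma 2.3 ([16, Prop. 2.2, Th. 3.1]):** Let $\mathcal A$ be a monotone operator on a Hilbert space, with $I+h\mathcal A$ surjective for some $h>0$. For each initial point in its domain, $\dot z\in-\mathcal Az$ has a unique Lipschitz solution on $[0,\infty)$. The right derivative exists everywhere, is the least-norm element of $-\mathcal Az$, and has nonincreasing norm.

## III. Problem Formulation and Algorithm

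### A. Problem Formulation

Agent $i$ knows only $f_i=f_{\theta_i}$ and $\Omega_i=\Omega_{\theta_i}$. On a finite graph, the agents are to solve
$$\min\sum_{i}f_i(x_i)\quad\text{s.t. }x_i\in\Omega_i,\quad x_i=x_j\ \ (j\sim i).\tag{3}$$
On an infinite graph, the corresponding problem is
$$\min_{y\in\mathbb R^n}\mathbb Ef_\theta(y)\quad\text{s.t. }y\in\Omega_\theta\text{ almost surely (a.s.)}.\tag{4}$$

**Assumption 3.1:**

a) Each $f_\theta:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex with $\mu>0$, and each $\Omega_\theta$ is closed and convex. For every $y$, $f_\theta(y)$ is square integrable and $d(y,\Omega_\theta)$ is measurable.

b) There are a point $x^*$, lying a.s. in $\Omega_\theta$, and square-integrable selections $g_\theta\in\partial f_\theta(x^*)$ and $\nu_\theta\in N_{\Omega_\theta}(x^*)$ such that $\xi_\theta=g_\theta+\nu_\theta$ has mean zero.

In the analysis, we shift coordinates and subtract constants so that $x^*=0$ and $f_\theta(0)=0$. Since $\nu_\theta^{\mathrm T}y\le|\nu_\theta|d(y,\Omega_\theta)$,
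$$f_\theta(y)+|\nu_\theta|\,d(y,\Omega_\theta)\ge\xi_\theta^{\mathrm T}y+\tfrac\mu2|y|^2.\tag{5}$$
In particular, $x^*$ is the unique solution of (4). The next two assumptions are used only where stated.

**Assumption 3.2 (conflict):** There are a Lipschitz arc $\gamma:[0,1]\to\mathbb R^n$ with $\gamma(0)=x^*$, a constant $M>0$, and a centered integrable $\zeta_\theta$, not a.s. zero, such that a.s.
$$\gamma(s)\in\Omega_\theta,\qquad f_\theta(\gamma(s))\le f_\theta(x^*)+\zeta_\theta s+Ms^2\qquad(0\le s\le1).$$

This holds, for instance, if $x^*$ is interior to the feasible set of (4) and the gradients are uniformly Lipschitz and not a.s. zero at $x^*$. The arc may also run along a constraint boundary or a kink.

**Assumption 3.3 (finitely many types):** The types are $1,\dots,m$, with probabilities $p_k>0$. Assumption 3.1a) holds, and $\bigcap_k\Omega_k$ has nonempty interior.

These are the conditions of [1, Assumption 3.2b)], imposed on the types. They imply Assumption 3.1b) by the subdifferential sum rule. Under Assumption 3.3, we call the problem *rigid* if $x^*$ minimizes $\sum_kp'_kf_k$ over $\bigcap_k\Omega_k$ for every $p'$ near $p$.

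### B. Distributed Algorithm

We give every agent a gain $c_i$ and every link a gain $c_{ij}=c_{ji}$:
$$\begin{cases}\dot x_i\in-\partial f_i(x_i)-c_i\,\partial d(x_i,\Omega_i)-\sum_{j\sim i}c_{ij}s_{ij},\\ \dot c_i=d(x_i,\Omega_i),\\ \dot c_{ij}=|x_i-x_j|,\end{cases}\tag{6}$$
where $s_{ij}=-s_{ji}\in\mathrm{Sgn}(x_i-x_j)$. All gains start at zero, and $x_i(0)=x^0$ is an arbitrary common point. The second line is the law of [1]. The third applies it to agreement, in place of the vector multipliers of [1].

Let $\mathcal X$ be the space of $\mathbb R^n$-valued node fields. Let $\mathcal Y$ consist of pairs of a scalar node field and a symmetric scalar link field, with nonnegative cone $\mathcal Y_+$. The map $D(x)=(d(x_i,\Omega_i),|x_i-x_j|)$ is Lipschitz from $\mathcal X$ to $\mathcal Y_+$. For $b\in\mathcal Y_+$, define the penalized cost and the *penalty gap* by
$$K(x,b)=\mathrm{Av}\,\mathbb Ef_i(x_i)+\langle b,D(x)\rangle,\qquad\delta(b)=-\inf_{x\in\mathcal X}K(x,b).$$
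The gap is finite, nonnegative, and nonincreasing in $b$. On an infinite graph, $b$ is *exact* if $\delta(b)=0$, that is, if the constant field $x^*$ minimizes $K(\cdot,b)$.

The penalty terms are continuous on $\mathcal X$. The sum and chain rules and the subdifferential formula for integral functionals [17] therefore identify $-\partial_xK(x,c)$ with the fields on the right side of the first line of (6). Thus (6) reads
$$\dot x\in-\partial_xK(x,c),\qquad\dot c=D(x).\tag{7}$$

**Lemma 3.1:** Under Assumption 3.1, (7) has a unique Lipschitz solution in $\mathcal X\times\mathcal Y_+$, and $\|\dot x\|^2+\|\dot c\|^2$ is nonincreasing. Its sample paths a.s. solve (6).

*Proof:* For $v\in\partial_xK(x,c)$ and $v'\in\partial_xK(x',c')$, adding the two subgradient inequalities gives
$$\langle v-v',x-x'\rangle-\langle c-c',D(x)-D(x')\rangle\ge\mu\|x-x'\|^2.\tag{8}$$
So $\mathcal A(x,c)=(\partial_xK(x,c),\,-D(x)+N_{\mathcal Y_+}(c))$ is monotone. The inclusion $(\bar x,\bar c)\in(I+h\mathcal A)(x,c)$ is equivalent to
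$$x=\mathrm{prox}_{hK(\cdot,c)}(\bar x),\qquad c=(\bar c+hD(x))^+.$$
By (8), the first equation defines a map $c\mapsto x$ with Lipschitz constant $h\,\mathrm{Lip}(D)$. For small $h$, the contraction principle solves both equations.

The initial point is in the domain of $\mathcal A$, since subgradients of $f_\theta$ at $x^0$ are bounded in terms of finitely many values of $f_\theta$. Lemma 2.3 now applies. Since $D(x)\ge0$ and $N_{\mathcal Y_+}(c)$ contains only nonpositive fields, the least-norm rule gives $\dot c=D(x)$. Fubini's theorem gives the statement on sample paths. ∎

On an infinite graph, "the solution of (6)" always means this solution, and dots denote right derivatives.

## IV. Main Results

We first compare the learned gains with arbitrary fixed gains. By (7), for all $y\in\mathcal X$,
$$K(y,c)\ge K(x,c)-\langle\dot x,y-x\rangle+\tfrac\mu2\|y-x\|^2.\tag{9}$$

**Lemma 4.1:** On an infinite Cayley graph under Assumption 3.1:

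i) For every $b\in\mathcal Y_+$, $\ \|c(t)-b\|^2\le|x^0|^2+\|b\|^2+2t\,\delta(b)$.

ii) For every $t\ge1$, there is $b^t\in\mathcal Y_+$ with $\|b^t\|^2+t\,\delta(b^t)\le CG(t)$.

*Proof:* i) We use a quadratic Lyapunov function as in [1], without requiring $b$ to be exact. By (9) with $y=0$,
$$\tfrac12\tfrac{d}{dt}\big(\|x\|^2+\|c-b\|^2\big)\le-K(x,c)+\langle c-b,D(x)\rangle=-K(x,b)\le\delta(b).$$
Integration gives the claim.

ii) Let $b^t=(|\nu|,|\nabla R_t\xi|)$. Since $\xi=\nabla^*\nabla R_t\xi+R_t\xi/t$, (5) yields
$$K(x,b^t)\ge t^{-1}\langle R_t\xi,x\rangle+\tfrac\mu2\|x\|^2\ge-\frac{\|R_t\xi\|^2}{2\mu t^2}.$$
Now apply (1) and $G(t)\ge G(1)>0$. ∎

The agents converge whether or not an exact gain exists.

**Theorem 4.1:** On an infinite Cayley graph under Assumption 3.1, for all $t\ge1$ and all $i$,
$$\|c(t)\|^2\le CG(t),\qquad\delta(c(t))\le C\frac{G(t)}t,\qquad\mathbb E\sup_{s\ge t}|x_i(s)-x^*|^2\le C\frac{G(t)}t.$$
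In particular, a.s. every agent converges to the solution of (4).

*Proof:* The first bound is Lemma 4.1 with $b=b^t$. For the others, put $u=\|\dot x\|^2+\|\dot c\|^2$ and $\Lambda(t)=K(x(t),c(t))$.

Apply (8) to the solution and its time shift by $h$, integrate, divide by $h^2$, and let $h\to0$. Fatou's lemma gives
$$2\mu\int_t^\infty\|\dot x\|^2\le u(t).\tag{10}$$
For any $s,t\ge0$, (9) gives
$$\Lambda(s)-\Lambda(t)\ge-\langle\dot x(t),x(s)-x(t)\rangle+\langle c(s)-c(t),D(x(s))\rangle.$$
Exchanging $s$ and $t$ shows that $\Lambda$ is Lipschitz. Letting $s\to t$ from both sides shows that $\dot\Lambda=\|\dot c\|^2-\|\dot x\|^2$ almost everywhere.

Taking $y=0$ in (9), and separately minimizing (9) over $y$, we obtain
$$\tfrac\mu4\|x\|^2\le\frac u\mu-\Lambda,\qquad\delta(c)\le\frac u{2\mu}-\Lambda.\tag{11}$$
Also $\Lambda\ge K(x,b^t)-\langle b^t,\dot c\rangle$, so Lemma 4.1ii) gives
$$-\Lambda(t)\le C\Big(G(t)/t+\sqrt{G(t)u(t)}\Big).\tag{12}$$
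Since $u$ is nonincreasing, (10) and (11) imply
$$t\,u(2t)\le\int_t^{2t}u=\Lambda(2t)-\Lambda(t)+2\int_t^{2t}\|\dot x\|^2\le\frac{2u(t)}\mu-\Lambda(t).$$
Let $Y(t)=t^2u(t)/G(t)$. By (12),
$$Y(2t)\le C\big(Y(t)/t+1+\sqrt{Y(t)}\big).$$
Hence $Y(2t)\le Y(t)/2+C$ for large $t$. As $Y$ is locally bounded on $[1,\infty)$, it is bounded. Thus $u(t)\le CG(t)/t^2$, and (11) and (12) bound both $\delta(c(t))$ and $\|x(t)\|^2$ by $CG(t)/t$.

Finally, by (10) and (2),
$$\mathbb E\sup_{t\le s\le2t}|x_i(s)|^2\le\|x(t)\|^2+2\Big(\int_t^{2t}\|x\|^2\int_t^{2t}\|\dot x\|^2\Big)^{1/2}\le C\frac{G(t)}t.$$
Sum this over the intervals $[2^lt,2^{l+1}t]$, using (2). The resulting bound tends to zero, which gives a.s. convergence. ∎

For a matching lower bound, we let each agent move along the conflict arc when the surrounding agents favor that move.

**Lemma 4.2:** Let Assumptions 3.1 and 3.2 hold. Put $q=\mathbb P(\zeta_\theta<0)$ and $e_i=\mathbf 1\{\zeta_{\theta_i}<0\}-q$. There are $\varepsilon_0,C_0>0$, independent of the network, such that for all $s>0$ and $b\in\mathcal Y_+$,
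$$\varepsilon_0G(s)\le s\,\delta(b)+C_0\big\langle b,|\nabla R_se|\big\rangle,\tag{13}$$
where the pairing uses the link part of $b$.

*Proof:* Note that $0<q<1$. Let $\psi=R_se/s$. Then $|\psi_i|\le1$, and $\|\psi\|^2\le G(s)/s$ by (1). Write $\psi_i=\pi_ie_i+Z_i$, where $\pi_i=R_s(i,i)/s$ and $Z_i$ is independent of $\theta_i$. With $a=\mathbb E|\zeta_\theta|/2$,
$$\begin{aligned}\mathbb E[\zeta_{\theta_i}\psi_i^+]&=-a\,\mathbb E\big[(Z_i+(1-q)\pi_i)^+-(Z_i-q\pi_i)^+\big]\\&\le-a(1-q)\pi_i\,\mathbb P(Z_i\ge0)\le-a'\pi_i,\end{aligned}$$
where $a'=a(1-q)/(4\kappa)$ by Lemma 2.2.

Take $y_i=\gamma(\beta\psi_i^+)$ with $\beta=\min\{1,a'/(2M)\}$. Then $y_i\in\Omega_i$ and $|\nabla y|\le\mathrm{Lip}(\gamma)|\nabla\psi|$. Therefore
$$-\delta(b)\le K(y,b)\le(-\beta a'+M\beta^2)\frac{G(s)}s+\frac{\mathrm{Lip}(\gamma)}s\big\langle b,|\nabla R_se|\big\rangle.$$
This gives (13) with $\varepsilon_0=\beta a'/2$. ∎

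We can now prove the dichotomy.

**Theorem 4.2:** On an infinite Cayley graph under Assumptions 3.1 and 3.2, there is $\varepsilon>0$ such that the following hold.

i) For all large $t$, $\|c(t)\|^2\asymp G(t)$ and
$$\mathbb P\Big(\max_{j\sim o}c_{oj}(t)\ge\varepsilon\sqrt{G(t)}\Big)\ge\varepsilon.$$

ii) For all large $t$, every $b\in\mathcal Y_+$ with $\delta(b)\le\delta(c(t))$ satisfies $\|b\|^2\ge\varepsilon G(t)$.

iii) If the graph is transient, then a.s. all gains have finite limits. If it is recurrent, then a.s. infinitely many link gains tend to infinity, and $\mathcal Y_+$ contains no exact gain.

*Proof:* Suppose $\delta(b)\le\delta(c(t))$, and put $s=t/r$ with $1\le r\le t$. By Theorem 4.1 and (2),
$$s\,\delta(b)\le CG(t)/r\le Cr^{-1/2}G(s).$$
Fix $r$ so that the right side is at most $\varepsilon_0G(s)/2$. With $w=|\nabla R_se|$, (13), (2), and (1) give
$$\langle b,w\rangle\ge\varepsilon_1G(t),\qquad\|w\|^2\le G(t)\qquad(t\ge r)\tag{14}$$
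for some $\varepsilon_1>0$. The Cauchy–Schwarz inequality proves ii). Taking $b=c(t)$ and using Theorem 4.1 gives $\|c(t)\|^2\asymp G(t)$.

By (14) with $b=c(t)$, some $j\sim o$ satisfies $\mathbb E[c_{oj}(t)w_{oj}]\ge\varepsilon_2G(t)$. Let $B=\{c_{oj}(t)\ge\varepsilon\sqrt{G(t)}\}$. Hölder's inequality, Theorem 4.1, and Lemma 2.2 yield
$$\begin{aligned}\varepsilon_2G(t)&\le\varepsilon\sqrt{G(t)}\,\mathbb Ew_{oj}+(\mathbb Ec_{oj}^2)^{1/2}(\mathbb Ew_{oj}^4)^{1/4}\,\mathbb P(B)^{1/4}\\&\le CG(t)\big(\varepsilon+\mathbb P(B)^{1/4}\big).\end{aligned}$$
A sufficiently small $\varepsilon$ proves i).

The gains are nondecreasing. On a transient graph, their limits are square integrable by Theorem 4.1. On a recurrent graph, $G(t)\to\infty$, so ii) excludes exact gains. By i), each agent is then incident to a diverging link gain with probability at least $\varepsilon$. The number of such agents has infinite mean. It is translation invariant, hence a.s. constant by ergodicity of the i.i.d. types, and so it is a.s. infinite. ∎

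**Remark 4.1:** Under these assumptions, the root-mean-square link gain has order $t^{1/4}$ on $\mathbb Z$, $\sqrt{\log t}$ on $\mathbb Z^2$, and $1$ on $\mathbb Z^d$ for $d\ge3$. The divergence occurs even with just two quadratic costs.

Next we remove Assumption 3.2. At a kink or a boundary, an agent has a choice of subgradient and may use it to cancel fluctuations elsewhere in the network. Under Assumption 3.3, define
$$A_k=\partial f_k(0)+N_{\Omega_k}(0),\qquad S=\sum_kp_kA_k,\qquad W=\mathrm{cone}\,S\cap(-\mathrm{cone}\,S).$$
The sets $A_k$ are closed and convex, $0\in S$, and $W$ is a linear subspace. For positive weights $p'$, the point $0$ is optimal exactly when $0\in\sum_kp'_kA_k$.

**Lemma 4.3:** Under Assumption 3.3, if there are $\eta_k\in A_k\cap W$ with $\sum_kp_k\eta_k=0$, then the problem is rigid.

*Proof:* The convex set $S$ contains small positive and negative multiples of a basis of $W$. Hence it contains a neighborhood of $0$ in $W$. For $p'$ near $p$, the vector $v=\sum_kp'_k\eta_k\in W$ is small, so $-2v=\sum_kp_k\eta'_k$ with $\eta'_k\in A_k$. Then
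$$0=\sum_k\big[(p'_k-p_k/2)\eta_k+(p_k/2)\eta'_k\big]\in\sum_kp'_kA_k.\qquad∎$$

**Lemma 4.4:** On an infinite recurrent Cayley graph, let $e_i=e(\theta_i)$ be centered scalars with $|e_i|\le1$. For each $a>0$, there is a square-integrable flow $J$ with $|e_i-(\nabla^*J)_i|\le a$ a.s. for all $i$.

This lemma is proved in the Appendix.

**Theorem 4.3:** On an infinite Cayley graph under Assumption 3.3, the following are equivalent.

a) $\sup_t\|c(t)\|<\infty$.

b) $\mathcal Y_+$ contains an exact gain.

c) The graph is transient or the problem is rigid.

*Proof:* Lemma 4.1i) shows that b) implies a). Under a), $c(t)$ increases to some $\hat c\in\mathcal Y_+$, and $\delta(\hat c)\le\delta(c(t))\to0$, which gives b). Transience implies a) by Theorem 4.1. It remains to show that, on a recurrent graph, b) is equivalent to rigidity.

*Necessity:* Let $b$ be exact. Since $0\in\partial_xK(0,b)$, there are a field $\eta$ with $\eta_i\in A_{\theta_i}$ and a flow $J$ such that $\eta=-\nabla^*J$. In particular, $\mathbb E\eta_o=0$. Put $\bar\eta_k=\mathbb E[\eta_o\mid\theta_o=k]\in A_k$, so that $\sum_kp_k\bar\eta_k=0$.

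For $j\ne o$, independence of the types gives
$$v_{jl}:=\mathbb E[\eta_o\mid\theta_j=l]=\sum_kp_k\,\mathbb E[\eta_o\mid\theta_o=k,\theta_j=l]\in S.$$
Since $\sum_lp_lv_{jl}=0$, every $v_{jl}$ lies in $W$.

Let $e_i$ be the projection of $\bar\eta_{\theta_i}$ onto $W^\perp$, and let $\sigma^2=\mathbb E|e_o|^2$. Then $e$ is centered, and $\mathbb E\,\eta_o^{\mathrm T}e_j$ equals $\sigma^2$ for $j=o$ and zero otherwise. By (1),
$$\sigma^2G(t)=\langle\eta,R_te\rangle=-\langle J,\nabla R_te\rangle\le\|J\|\,\sigma\sqrt{G(t)}.$$
Recurrence forces $\sigma=0$. Thus every $\bar\eta_k$ lies in $W$, and Lemma 4.3 gives rigidity.

*Sufficiency:* Choose a cube $Q=p+[-a,a]^m$ of positive weights for which $0$ is optimal. For each vertex $v$ of $Q$, choose $\eta_k^v\in A_k$ with $\sum_kv_k\eta_k^v=0$. Put $h_k(y)=\max_v(\eta_k^v)^{\mathrm T}y$. Then
$$\sum_kp'_kh_k(y)\ge0\qquad(p'\in Q,\ y\in\mathbb R^n),\tag{15}$$
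because this inequality is linear in $p'$ and holds at the vertices. For a large constant $H$, each $h_k$ is $H$-Lipschitz and, as in (5), $f_k+H\,d(\cdot,\Omega_k)\ge h_k$.

By Lemma 4.4, there are flows $J^k$ such that
$$\mathbf 1\{\theta_i=k\}=p_k+r_i^k+(\nabla^*J^k)_i,\qquad|r_i^k|\le a.$$
For every $x\in\mathcal X$, (15) gives
$$\mathbb Eh_{\theta_o}(x_o)\ge\sum_k\langle J^k,\nabla(h_k\circ x)\rangle\ge-H\Big\langle\sum_k|J^k|,|\nabla x|\Big\rangle.$$
Hence $b=(H,\,H\sum_k|J^k|)$ is exact. ∎

For quadratic programs and their nonsmooth relatives, the classification also holds pathwise.

**Corollary 4.1:** In Theorem 4.3, suppose that the $f_k$ are piecewise linear-quadratic and the $\Omega_k$ are polyhedra. If the graph is transient or the problem is rigid, then a.s. all gains have finite limits. Otherwise, a.s. infinitely many link gains diverge, and $\|c(t)\|^2\asymp G(t)$ for large $t$.

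*Proof:* It suffices to verify Assumption 3.2 for a nonrigid problem. By Lemma 4.3, some $\xi_l\notin W$. The cone generated by $S$ is polyhedral, so its polar spans $W^\perp$. Choose $v$ in this polar with $\xi_l^{\mathrm T}v\ne0$.

The numbers $\sup_{\eta\in A_k}\eta^{\mathrm T}v-\xi_k^{\mathrm T}v$ are nonnegative and have $p$-weighted sum zero, so all of them vanish. Thus $v$ is a feasible direction for every $\Omega_k$, and $f_k'(0;v)=\xi_k^{\mathrm T}v$. A short segment in direction $v$ is the required arc. ∎

We now return to finite networks, with no symmetry assumption. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $L$, and put
$$\mathcal R_l=\frac1N\sum_{j=l}^N\frac1{\lambda_j}\qquad(l\ge2).$$
Then $2\mathcal R_2$ is the effective resistance averaged over all ordered pairs of vertices. Following the exponential weighting idea of [18], we also allow both gain laws in (6) to be multiplied by $e^{\alpha t}$. The choice $\alpha=0$ is (6) itself and needs no knowledge of $\mu$.

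**Theorem 4.4:** Let Assumption 3.3 hold, let $0\le\alpha<2\mu$, and let $\hat x$ be the common value in the solution of (3). There are constants $C,\varepsilon,l_0$, depending only on the type distribution and $x^0$, such that the following hold on every finite connected graph.

i) Every agent converges to $\hat x$, the limiting gains are exact for (3), and
$$\|c(\infty)\|^2\le C(1+\mathcal R_2),\qquad\|x(t)-\hat x\|^2\le C(1+\mathcal R_2)e^{-\alpha t}.$$

ii) If Assumption 3.2 also holds and $N\ge l_0$, then any gains $b$ that are exact for each realization of (3) satisfy $\|b\|^2\ge\varepsilon\mathcal R_{l_0}$.

*Proof:* i) Let $\hat p$ be the empirical type frequencies, and let a ball with center $y_0$ and radius $r$ lie in every $\Omega_k$. Strong convexity and comparison with $y_0$ give $|\hat x|\le C$. For the types that occur, choose $\hat g_k\in\partial f_k(\hat x)$ and $\hat\nu_k\in N_{\Omega_k}(\hat x)$ such that $\eta_k=\hat g_k+\hat\nu_k$ satisfies $\sum_k\hat p_k\eta_k=0$. Then
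$$r\sum_k\hat p_k|\hat\nu_k|\le\sum_k\hat p_k\hat\nu_k^{\mathrm T}(\hat x-y_0)=-\sum_k\hat p_k\hat g_k^{\mathrm T}(\hat x-y_0)\le C.$$
So $|\eta_k|+|\hat\nu_k|\le CN$ always. The bound improves to $C$ on the event $\{\hat p_k\ge p_k/2\text{ for all }k\}$, whose complement has probability at most $Ce^{-\varepsilon N}$.

Write $\eta_i=\eta_{\theta_i}$ and $\hat\nu_i=\hat\nu_{\theta_i}$, and let $b=(|\hat\nu|,|\nabla L^\dagger\eta|)$, where $L^\dagger$ is the pseudoinverse. If $\chi_k$ is the indicator of type $k$, then $N^{-1}\chi_k^{\mathrm T}L^\dagger\chi_k$ has mean $p_k(1-p_k)\mathcal R_2$ and never exceeds $N\mathcal R_2$. Since $\eta=\sum_k\eta_k\chi_k$,
$$\|b\|^2\le C(1+N^3e^{-\varepsilon N})(1+\mathcal R_2)\le C(1+\mathcal R_2).$$

Fix a realization. Let $\mathcal K$ be its total penalized cost and $\hat f$ the optimal value of (3). Since $\eta=\nabla^*\nabla L^\dagger\eta$, the argument of Lemma 4.1ii) gives $\mathcal K(x,b)\ge\hat f+\frac\mu2\sum_i|x_i-\hat x|^2$. Together with the pathwise form of (9), this yields
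$$\frac d{dt}\Big(e^{\alpha t}\sum_i|x_i-\hat x|^2+|c-b|^2\Big)\le-(2\mu-\alpha)e^{\alpha t}\sum_i|x_i-\hat x|^2,$$
where each link is counted once in $|c-b|^2$.

Local solutions exist because the inclusion is upper semicontinuous with nonempty compact convex values. The inequality makes them bounded and global, and taking expectations gives both estimates. It also shows that $x-\hat x$ is square integrable in time. Since $\dot x$ is bounded, $x\to\hat x$.

For any configuration $y$,
$$\tfrac12\tfrac d{dt}|x-y|^2\le\mathcal K(y,c(\infty))-\sum_if_i(x_i)\longrightarrow\mathcal K(y,c(\infty))-\hat f.$$
This limit cannot be negative, so $c(\infty)$ is exact.

ii) By (5), $\hat f/N\ge-|N^{-1}\sum_i\xi_{\theta_i}|^2/(2\mu)$. Hence $\delta(b)\le C_1/N$, where $C_1=\mathbb E|\xi_\theta|^2/(2\mu)$. Choose an integer $l_0\ge\max\{2,4C_1/\varepsilon_0\}$ and set $s=1/\lambda_{l_0}$. Then
$$G(s)=\frac1N\sum_j\frac1{\lambda_j+\lambda_{l_0}}\ge\max\Big\{\frac{l_0s}{2N},\frac{\mathcal R_{l_0}}2\Big\}.$$
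Thus $s\,\delta(b)\le\varepsilon_0G(s)/2$. Now (13) and (1) give $\|b\|^2\ge\varepsilon G(s)$, which proves the claim. ∎

**Remark 4.2:** On a $d$-dimensional torus with equal sides, both $\mathcal R_2$ and $\mathcal R_{l_0}$ have order $N$, $\log N$, and $1$ for $d=1$, $d=2$, and $d\ge3$, respectively. Under Assumptions 3.2 and 3.3, these are therefore the exact orders of the learned mean-square gain. For $d\ge3$ and $\alpha>0$, the mean-square settling time is also bounded independently of $N$.

**Remark 4.3:** For unconstrained scalar costs $f_i(y)=\frac12(y-\theta_i)^2$, the multiplier state $v$ of the algorithm in [1] satisfies $Lv=\theta-\bar\theta\mathbf 1$ at equilibrium, where $\bar\theta$ is the sample mean. Its mean square per agent is at least $\mathrm{Var}(\theta)N^{-1}\sum_{j\ge2}\lambda_j^{-2}$, which is unbounded on tori with $d\le4$. Adapting the link gains thus restores size-independent states in dimensions three and four.

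**Example 4.1:** Take two equally likely types in $\mathbb R^2$, with $f_k(y)=\frac12|y-a_k|^2$, $a_1=(3,-1)$, $a_2=(-1,3)$, and $\Omega_1=\{y:y_1\le0\}$.

If $\Omega_2=\mathbb R^2$, then $x^*=(0,1)$. Assumption 3.2 holds with $\gamma(s)=(0,1+s)$ and $\zeta=\pm2$. Infinitely many gains diverge on $\mathbb Z$ and $\mathbb Z^2$, and none diverges on $\mathbb Z^3$.

If $\Omega_2=\{y:y_2\le0\}$, then $x^*=(0,0)$ and the problem is rigid. The two types still have different local minimizers, but all gains stay finite on every infinite Cayley graph. Adding a constraint has removed the divergence.

## V. Conclusion

For i.i.d. strongly convex local problems with a square-integrable multiplier, the adaptive exact penalty algorithm converges on every infinite Cayley graph. Under the conflict condition, its gains have the smallest possible order and stay finite exactly when the graph is transient. For finitely many types under Slater's condition, rigidity is the only other way to obtain mean-square bounded gains. The lower bounds concern penalty gains and do not restrict other architectures. Merely convex costs, correlated data, and discrete-time implementations are not treated.

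## Appendix
## Proof of Lemma 4.4

We alternately diffuse the field and remove a small bounded part, in the spirit of the divisible sandpile [19]. For $l\ge1$, let $a_l=a2^{-l}$ and $t_l=64^lT$, where $T\ge1$ is chosen below. Define
$$\rho^0=e,\qquad X^l=P_{t_l}\rho^{l-1},\qquad\rho^l_i=\mathrm{sign}(X_i^l)\,(|X_i^l|-a_l)^+.$$
Then $|\rho_i^l|\le1$ and $|X_i^l-\rho_i^l|\le a_l$.

The kernels are nonnegative and the thresholding map is 1-Lipschitz. Hence changing $e_j$ changes $X_o^l$ by at most $\Delta_j=2P_{\tau}(o,j)$, where $\tau=t_1+\dots+t_l$. By Lemma 2.1,
$$\sum_j\Delta_j^2=4P_{2\tau}(o,o)\le Ct_l^{-1/2}.$$
The bounded differences inequality [20] states that
$$\mathbb P\big(|X_o^l-\mathbb EX_o^l|\ge z\big)\le2\exp\Big(-2z^2\Big/\sum_j\Delta_j^2\Big).$$
It extends to our countably many variables by uniform approximation, since $\sum_j\Delta_j<\infty$.

Suppose that $|\mathbb E\rho_o^{l-1}|\le a_l/2$, which holds for $l=1$. Since $\mathbb EX_o^l=\mathbb E\rho_o^{l-1}$, taking $z=a_l/2$ gives
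$$\|\rho^l\|^2\le\mathbb E|\rho_o^l|\le\mathbb P(|X_o^l|>a_l)\le2\exp(-\varepsilon a^2\sqrt T\,2^l),\tag{16}$$
with $\varepsilon$ depending only on the graph. Choose $T$ so large that the right side is at most $a_{l+1}/2$ for all $l\ge1$. By induction, (16) holds for every $l$.

The flow $J^l=\nabla\int_0^{t_l}P_s\rho^{l-1}\,ds$ satisfies
$$\nabla^*J^l=\rho^{l-1}-X^l,\qquad\|J^l\|\le Ct_l\|\rho^{l-1}\|.$$
By (16), the series $J=\sum_lJ^l$ converges in mean square and $\rho^l\to0$. Telescoping gives
$$e-\nabla^*J=\sum_{l\ge1}(X^l-\rho^l),$$
and each entry on the right is bounded by $\sum_la_l=a$. ∎
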